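# A Short Regret Analysis for Conservative Optimistic Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative OPTIMIST (Azize and Gaizi, 2021) is designed to learn a policy with $\tilde{\mathcal O}(\sqrt T)$ regret while always earning a fixed fraction of a baseline's payoff. We give one short argument that derives its safety and regret guarantees from its confidence intervals, for both discrete and compact arm sets, and with smaller bounds. The original proof takes the validity of those intervals from an inequality for non-adaptive samples. That step cannot be justified: we show that the discrete theorem is false as printed. After a change of importance weights, a few lines prove the intervals valid. Both theorems then hold with their original hypotheses, schedules and constants.

## 1 Introduction

An agent that optimizes its policy online pays for its own exploration. When a satisfactory baseline is already in use, one may require that the agent's cumulative payoff never falls far below the baseline's. This constraint was studied for bandits by Wu et al. (2016) and for reinforcement learning by Garcelon et al. (2020a). Azize and Gaizi (2021), cited below as AG, added it to the OPTIMIST algorithm of Papini et al. (2019). Their main theorem asserts that, for $K$ arms and with probability $1-\delta$, the constraint holds and

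$$
\mathrm{Regret}(T)\le \Delta_b+2\sqrt{LT}+\frac{\|f\|_\infty\Delta_b}{\alpha\mu_b}+\frac{4KL}{\alpha\mu_b},\tag{1}
$$

in the notation recalled below. Their proof follows Wu et al. It bounds the number of plays of each arm, splits the budget by arm, treats two cases per arm and recombines them. The compact case requires a further reduction.

Our proof has none of these steps. Under AG's assumptions all confidence intervals shrink together, so the budget consumed in round $i$ is bounded by an explicit function of $i$, and this function has a finite integral. The same argument (Lemma 5) covers all three of AG's algorithms.

**What is proved.** For AG's algorithms, we prove their conclusions on the event that the confidence intervals are correct. AG claim that this event has probability at least $1-\delta$. With their estimator this claim can fail, and so can (1) (Proposition 3). The literal statement therefore has no proof. We obtain the full high-probability statement by weighting each sample against the arm that produced it, instead of against the mixture of all past arms. The whole proof for discrete arm sets is Appendix A. It quotes no concentration or regret theorem, and it does not depend on the counterexample.

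**Earlier work.** Examining the budget in a round where the safety test fails is due to Wu et al. (2016). Kazerouni et al. (2017) and Yang et al. (2022) avoid per-arm counts by maximizing over the number of exploratory rounds. Theirs are the closest arguments, and our integral replaces that maximization. Daoudi et al. (2023) state a bound for Conservative OPTIMIST in which the cost of the constraint already has the form obtained here, with an unspecified constant. They rely on the same inequality of Papini et al. The simultaneous shrinking of the intervals was used by Metelli et al. (2021) in the unconstrained problem.

Clipped per-sample weights with a martingale analysis appear in Sen et al. (2018) and Sharma et al. (2021). Our Lemma 4 combines Catoni's (2012) use of a pointwise exponential inequality with the supermartingale argument of Beygelzimer et al. (2011). The difficulty that adaptivity causes for mixture weights is known in the Monte Carlo literature (Cornuet et al., 2012; Marin et al., 2012), but we know of no earlier counterexample to (1).

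## 2 Preliminaries

### 2.1 The Policy Optimization Problem

Each arm $x\in\mathcal X\subseteq\mathbb R^d$ has a density $p_x$ on a common sample space. A bounded payoff function $f$ gives it the mean $\mu(x)=\int f p_x$. In applications, $x$ parametrizes a policy or hyperpolicy and $f$ is the return of a trajectory.

In round $t=0,\dots,T$ the learner chooses an arm $x_t$ using past observations, and observes $z_t\sim p_{x_t}$ and $f(z_t)$. Throughout, $x_t$ denotes the arm actually played.

### 2.2 Robust Importance Sampling Estimation

Write $d_2(p\|q)=\int p^2/q\ge1$, with the value $\infty$ unless $p\ll q$. For a confidence schedule $(\delta_t)$ put

$$
\ell_t=\log\frac2{\delta_t},\qquad a=\Big(\sqrt2+\frac43\Big)\|f\|_\infty,\qquad b=\Big(\sqrt2+\frac13\Big)\|f\|_\infty .
$$

Given importance weights $\omega_0,\dots,\omega_{t-1}$ for an arm $x$ and a second-moment parameter $V$, define

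$$
\begin{gathered}
\check\mu_t(x)=\frac1t\sum_{k=0}^{t-1}\min\{M,\omega_k\}f(z_k),\qquad M=\sqrt{tV/\ell_t},\\
\check U_t(x)=\check\mu_t(x)+a\sqrt{V\ell_t/t},\qquad
\check L_t(x)=\check\mu_t(x)-b\sqrt{V\ell_t/t}.
\end{gathered}\tag{2}
$$

Section 4 specifies two choices of $\omega_k$ and $V$.

## 3 Problem Formalization

**Assumption 1.** The baseline $x_b$ belongs to $\mathcal X$.

**Assumption 2.** Its mean $\mu_b=\mu(x_b)$ is known.

Since (1) divides by $\alpha\mu_b$, we take $\alpha\in(0,1]$ and $\mu_b>0$. We also fix $\delta\in(0,1)$. The conservative constraint requires the budget to stay nonnegative:

$$
B_t:=\sum_{i=0}^{t-1}\mu(x_i)-(1-\alpha)t\mu_b\ge0\qquad(1\le t\le T+1).\tag{3}
$$

## 4 Algorithms

Round $t$ has a finite, deterministic candidate set $\mathcal X_t\subseteq\mathcal X$. Let $\mathcal A_t=\mathcal X_1\cup\dots\cup\mathcal X_t$ and $\Phi_t=\frac1t\sum_{k<t}p_{x_k}$. The baseline has $\check L_t(x_b)=\check U_t(x_b)=\mu_b$. Every other arm has the interval (2), built from one of two estimators.

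| Estimator | $\omega_k$ | $V$ |
|---|---|---|
| Balance heuristic (AG) | $p_x(z_k)/\Phi_t(z_k)$ | $d_2(p_x\Vert\Phi_t)$ |
| Per-sample | $p_x(z_k)/p_{x_k}(z_k)$ | $\max_{x'\in\mathcal A_t\cup\{x_b\}}d_2(p_x\Vert p_{x'})$ |

AG place the factor $1/t$ outside the minimum in their Section 2 and inside it in their Section 4. All our statements about the balance heuristic hold for both versions.

An arm $x$ *passes* in round $t$ if

$$
\check B_t(x):=\sum_{i=0}^{t-1}\check L_t(x_i)+\check L_t(x)-(1-\alpha)(t+1)\mu_b\ge0.\tag{4}
$$

AG's three algorithms play $x_0=x_b$ and then proceed as follows, breaking ties arbitrarily.

- **Algorithm 1.** Take $\mathcal X_t=\mathcal X$ and choose a maximizer of $\check U_t$. Play it if it passes. Otherwise *fall back* to $x_b$.
- **Algorithm 2.** Take $\mathcal X_t=\mathcal X$. Among the candidates that pass, play one with the largest $\check U_t$. If none passes, *fall back* to $x_b$.
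- **Algorithm 3.** Apply the rule of Algorithm 2 with $\mathcal X_t$ a grid of resolution $\tau_t$ (Section 5.2).

The second rule comes from Garcelon et al. (2020b). AG do not specify it when no candidate passes, and we complete it with the fallback of Algorithm 1.

## 5 Regret Analysis

Let $\mu^\star=\max_{\mathcal X}\mu$, $\Delta_b=\mu^\star-\mu_b$ and $\mathrm{Regret}(T)=\sum_{t=0}^T(\mu^\star-\mu(x_t))$.

**Assumption 3.** There is $v<\infty$ such that $d_2(p_x\|\Phi_t)\le v$ for all $1\le t\le T$ and all $x,x_0,\dots,x_{t-1}\in\mathcal X$.

This is AG's assumption, with $v$ for their $v_\epsilon$. Taking $x_0=\dots=x_{t-1}=x'$ gives $d_2(p_x\|p_{x'})\le v$. Hence $V\le v$ for both estimators.

Define the confidence event

$$
F=\big\{\check L_t(x)\le\mu(x)\le\check U_t(x)\ \text{ for all }1\le t\le T,\ x\in\mathcal A_t\big\}.
$$

We say that the intervals have *coverage* if

$$
\mathbb P\big(\mu(x)\notin[\check L_t(x),\check U_t(x)]\big)\le\delta_t\quad\text{for each }1\le t\le T\text{ and }x\in\mathcal A_t.\tag{5}
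$$

AG take (5) from Papini et al. (2019). We prove it for the per-sample estimator. All proofs are in the appendix.

### 5.1 Discrete arm set

**Theorem 1.** *Let Assumptions 1–3 hold and let $|\mathcal X|=K$. Run Algorithm 1 or 2 with $\delta_t=6\delta/(\pi^2t^2K)$, and put*

$$
L=(a+b)^2v\Big[2\log T+\log\frac{\pi^2K}{3\delta}\Big].
$$

*(i) With either estimator, on $F$ the constraint (3) holds and*

$$
\mathrm{Regret}(T)\le\Delta_b+2\sqrt{LT}+\frac{4L}{\alpha\mu_b}\cdot\frac{\Delta_b}{\Delta_b+\alpha\mu_b}.\tag{6}
$$

*(ii) Coverage implies $\mathbb P(F)\ge1-\delta$. The per-sample estimator always has coverage, so with it (3) and (6) hold with probability at least $1-\delta$.*

The bound (6) implies (1).

### 5.2 Compact arm set

Let $\mathcal X\subseteq[-D,D]^d$ be compact. A grid of resolution $m$ is a fixed set of at most $m^d$ arms such that every arm is within $\ell_1$-distance $Dd/m$ of the set. This is the property of the uniform grid used in AG's analysis. For the box, the centres of its $m^d$ equal cells form such a grid.

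**Assumption 4.** $|\mu(x)-\mu(x')|\le P\|x-x'\|_1$ for all $x,x'\in\mathcal X$.

**Theorem 2.** *Let Assumptions 1–4 hold. Run Algorithm 3 with $\tau_t=\lceil\sqrt t\,\rceil$ and $\delta_t=6\delta/(\pi^2t^2(1+\tau_t^d))$. Then both parts of Theorem 1 hold with $L$ replaced by*

$$
L'=\left((a+b)\sqrt{v\Big[\Big(2+\frac d2\Big)\log T+d\log2+\log\frac{\pi^2}{3\delta}\Big]}+PDd\right)^2 .
$$

This bound implies AG's bound $\Delta_b+2\sqrt{L'T}+(\|f\|_\infty\Delta_b+8L')/(\alpha\mu_b)$.

### 5.3 The balance heuristic under adaptive sampling

The inequality that AG import concerns independent samples from distributions fixed in advance. In the algorithm, the denominator $\Phi_t(z_k)$ involves arms chosen after $z_k$ was observed. This dependence can invalidate the regret bound itself.

**Proposition 3.** *Fix $\alpha\in(0,1]$ and $\delta=0.01$. For every sufficiently large integer $n$ there is an instance with $T=n^{40}$, $K=n^{20}+2$, payoffs in $\{0,1\}$, $\mu_b\ge1/2$ and $v\le2$ with the following property. Algorithm 1, run with the balance heuristic and the schedule of Theorem 1, satisfies*

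$$
\mathbb P\big(\mathrm{Regret}(T)\ge n^{21}/2\big)\ge0.04
$$

*under any tie-breaking rule. On these instances the right side of (1) is $O(n^{20}\log n)$.*

## 6 Conclusion

When all confidence intervals shrink at the rate $t^{-1/2}$, one integral bounds the budget that exploration can consume, and with it the number of fallbacks. This gives the guarantees of Conservative OPTIMIST for both selection rules and both kinds of arm set. The intervals must also remain valid under adaptive sampling. Per-sample weights ensure this with the original constants, whereas the balance heuristic does not.

# Appendix

## A Proof of Theorem 1

**Lemma 4.** *The per-sample intervals have coverage.*

*Proof.* Rescale so that $\|f\|_\infty=1$. For $u\ge0$ and $|y|\le1$,

$$
\exp(\min\{1,u\}\,y)\le1+uy+(e-2)u^2.\tag{7}
$$

For $u\le1$ this follows from the exponential series. For $u\ge1$ the left side is constant in $u$, and the right side increases because $2(e-2)>1$.

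Fix $t$ and $x\ne x_b$, so that $V$ and $M$ are deterministic. Let $\mathbb E_k$ be expectation given the history up to and including the choice of $x_k$. Then $\mathbb E_k[\omega_kf(z_k)]=\mu(x)$ and $\mathbb E_k[\omega_k^2]\le V=M^2\ell_t/t$. Applying (7) with $u=\omega_k/M$ and $y=\pm f(z_k)$, and then $1+h\le e^h$, gives

$$
\mathbb E_k\exp\Big(\pm\frac{\min\{M,\omega_k\}f(z_k)}M\Big)\le\exp\Big(\pm\frac{\mu(x)}M+\frac{(e-2)\ell_t}t\Big).
$$

Iterating over $k<t$ yields $\mathbb E\exp\big(\pm t(\check\mu_t(x)-\mu(x))/M\big)\le e^{(e-2)\ell_t}$. By Markov's inequality, except with probability $2e^{-\ell_t}=\delta_t$,

$$
|\check\mu_t(x)-\mu(x)|\le(e-1)M\ell_t/t=(e-1)\sqrt{V\ell_t/t}.
$$

Finally, $e-1<b<a$. ∎

The next lemma is deterministic and applies to all three algorithms with either estimator. Let $\eta_t=\mu^\star-\max_{\mathcal X_t}\mu\ge0$ be the discretization error, which is zero for a discrete arm set.

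**Lemma 5.** *Let $w_t=\sqrt{C/t}$, and suppose that in each round $1\le t\le T$ all intervals have length at most $w_t-\eta_t$. Then on $F$, (3) holds and (6) holds with $C$ in place of $L$.*

*Proof.* **Safety.** We have $B_0=0$. Round $0$ and each fallback add $\alpha\mu_b$ to the budget. In any other round the played arm passes, so $B_{t+1}\ge\check B_t(x_t)\ge0$.

**Rounds without fallback.** Let $y_t$ maximize $\check U_t$ over $\mathcal X_t$, taking the maximizer chosen by the algorithm in the case of Algorithm 1. Since $\check U_t(y_t)\ge\mu^\star-\eta_t$,

$$
\check L_t(y_t)\ge\mu^\star-w_t.\tag{8}
$$

If round $t\ge1$ is not a fallback, then $x_t$ also satisfies (8). Indeed, either $x_t$ is itself a maximizer, or it passed while $y_t$ failed, which by (4) means $\check L_t(x_t)>\check L_t(y_t)$. Thus $\mu(x_t)\ge\mu^\star-w_t$, and these rounds cost at most $\sum_{t=1}^Tw_t\le2\sqrt{CT}$.

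**Fallbacks.** Put $g=\mu^\star-(1-\alpha)\mu_b=\Delta_b+\alpha\mu_b$, and suppose the $m$-th fallback occurs in round $t$. Write $\check B_t(y_t)$ as a sum over $i=0,\dots,t$, each term being a lower confidence bound minus $(1-\alpha)\mu_b$.

Round $0$ and the $m-1$ earlier fallbacks contribute $\alpha\mu_b$ each. Every other index $i$ contributes at least $g-2w_i$. For $i=t$ this follows from (8), and for $i<t$ from $\check L_t(x_i)\ge\mu(x_i)-w_t\ge\mu^\star-2w_i$. Therefore

$$
0>\check B_t(y_t)\ge m\alpha\mu_b-\sum_{i\ge1}(2w_i-g)_+
\ge m\alpha\mu_b-\int_0^{4C/g^2}\Big(2\sqrt{C/u}-g\Big)\,du
=m\alpha\mu_b-\frac{4C}g .
$$

So there are at most $4C/(\alpha\mu_bg)$ fallbacks. Each costs $\Delta_b$, as does round $0$. ∎

*Proof of Theorem 1.* Every interval has length at most $(a+b)\sqrt{v\ell_t/t}\le\sqrt{L/t}$, so Lemma 5 gives (i). Under coverage, $\mathbb P(F^c)\le\sum_tK\delta_t\le\delta$. Lemma 4 completes (ii). ∎

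## B Proof of Theorem 2

(i) Let $T\ge3$. Then $1+\tau_t^d\le(1+\tau_T)^d\le(2\sqrt T)^d$, so $\ell_t$ is at most the square bracket in $L'$. Every interval therefore has length at most $(\sqrt{L'}-PDd)/\sqrt t$. Assumption 4 gives $\eta_t\le PDd/\sqrt t$, so Lemma 5 applies with $C=L'$.

For $T\le2$ the safety argument is unchanged, since it does not use the lengths. The regret is then at most $\Delta_b+4\|f\|_\infty\le\Delta_b+2\sqrt{L'T}$.

(ii) The test (4) re-evaluates arms from earlier grids, so the union bound must cover all of $\mathcal A_t$. By convexity of $m\mapsto m^d$,

$$
|\mathcal A_t|\le\sum_{m=1}^{\tau_t}m^d\le\frac{\tau_t(1+\tau_t^d)}2 .
$$

Also, $\tau_t$ is the number of integers $m\ge0$ with $m^2<t$. Under coverage it follows that

$$
\mathbb P(F^c)\le\frac{3\delta}{\pi^2}\sum_{t\ge1}\frac{\tau_t}{t^2}
=\frac{3\delta}{\pi^2}\sum_{m\ge0}\sum_{t>m^2}\frac1{t^2}
\le\frac{3\delta}{\pi^2}\Big(\frac{\pi^2}6+\sum_{m\ge1}\frac1{m^2}\Big)=\delta .
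$$

Lemma 4 again supplies coverage for the per-sample estimator. ∎

## C Proof of Proposition 3

In the instance below, the best arm owes its advantage to many rare outcomes. Whenever one of them is observed, the algorithm turns to a decoy arm that favours that outcome. This raises the mixture density there and erases the evidence for the best arm.

All asymptotics are as $n\to\infty$. Note that $1\le\ell_t=O(\log n)$ uniformly in $t\le T$.

**The instance.** Put

$$
N=n^{20},\qquad q=n^{-56},\qquad s=n^{-41},\qquad\gamma=n^{-19},\qquad r=2\gamma/N=2n^{-39}.
$$

There are $N$ *rare* outcomes $1,\dots,N$ and a common outcome $c$, all with payoff $1$. One further outcome has payoff $0$ and receives the remaining mass. (To obtain continuous distributions, replace each outcome by a unit interval.) The arms are as follows.

| Arm | Mass of $c$ | Mass of rare outcome $j$ | Mean |
|---|---|---|---|
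| $x_b$ | $1/2$ | $q$ | $\mu_b=1/2+n^{-36}$ |
| decoy $i$, $1\le i\le N$ | $1/2$ | $q+s\mathbf 1\{j=i\}$ | $\mu_b+s$ |
| $x^\star$ | $1/2-\gamma$ | $q+r$ | $\mu_b+\gamma$ |

On each of the two non-rare outcomes, all arms have mass at least $1/3$, and these masses differ by at most $\gamma$. So for every arm $x$ and every mixture $\Phi$ of arms,

$$
d_2(p_x\|\Phi)-1=\sum_z\frac{(p_x(z)-\Phi(z))^2}{\Phi(z)}\le6\gamma^2+\frac{Nr^2}{\min_{1\le j\le N}\Phi(j)}.\tag{9}
$$

Since $Nr^2/q=4n^{-2}$, Assumption 3 holds with $v\le2$.

**An event of constant probability.** Every arm gives each rare outcome mass at least $q$. We may therefore generate the samples as follows. Independently in each round, with probability $Nq=n^{-36}$, the sample is a uniform rare outcome, called a *background* sample. Otherwise it is drawn from the normalized remainder of the played arm's distribution.

Let $n_c(t)$ count the occurrences of $c$ before round $t$. Let $G$ be the event that all of the following hold.

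1. No background sample occurs before round $3n^{36}$.
2. There are at most $2n^4$ background samples, their values are distinct, and any two are more than $n^{31}$ rounds apart.
3. Neither a play of a decoy nor one of the first $n^{18}$ plays of $x^\star$ produces a rare outcome other than a background sample.
4. $|n_c(t)-t\Phi_t(c)|\le\sqrt{t\ell_t}$ for all $1\le t\le T$.

The probability of item 1 tends to $e^{-3}$. For item 2, the number of background samples is binomial with mean $(1+o(1))n^4$, so Chebyshev's inequality applies. The expected numbers of equal pairs and of close pairs are $O(n^{-12})$ and $O(n^{-1})$. Item 3 fails with probability at most $(T+1)s+n^{18}Nr=O(n^{-1})$.

For item 4 we use Azuma's (1967) inequality: a martingale $Z_t$ with $Z_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|Z_t|>h)\le2e^{-h^2/(2t)}$. Item 4 thus fails with probability at most $\sum_{t\le T}2/(t\sqrt K)=o(1)$. Altogether, $\mathbb P(G)\ge e^{-3}-o(1)>0.04$.

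We claim that on $G$ the arm $x^\star$ is played at most $n^{18}$ times. Suppose instead that its $(n^{18}+1)$-th play occurs in round $\sigma\le T$. All rare samples before round $\sigma$ are then background samples.

**Step 1: the algorithm in rounds $n\le t\le\sigma$.** Let $S_t$ be the set of rare outcomes seen before round $t$. Put $\Lambda_t(j)=t\Phi_t(j)$ and $\rho_t=n_c(t)/(t\Phi_t(c))$. Item 4 gives $|\rho_t-1|\le3\sqrt{\ell_t/t}=o(1)$.

We have $M\ge\sqrt{t/\ell_t}$. The weight of $c$ is at most $3/2$. The weight of a rare sample is at most $1+r/q\le3n^{17}$, and such samples are present only when $t>3n^{36}$. Hence no sample with nonzero payoff is truncated, under either placement of $1/t$, and

$$
\check\mu_t(x)=\rho_t\,p_x(c)+\sum_{j\in S_t}\frac{p_x(j)}{\Lambda_t(j)}.\tag{10}
$$

Every lower confidence bound is therefore at least $1/2-o(1)>(1-\alpha)\mu_b$, so every arm passes. Every decoy has

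$$
\check U_t\ge\tfrac12+\big(a-\tfrac32\big)\sqrt{\ell_t/t}>\tfrac12+n^{-20}>\mu_b .
$$

The algorithm thus plays a maximizer of $\check U_t$, and this is either a decoy or $x^\star$.

**Step 2: the decoys erase the evidence.** Call $j$ *exposed* in round $t$ if $j\in S_t$ and $\Lambda_t(j)<n^{-15}$. Suppose that $j$ is exposed in a round $t\le\sigma$ in which decoy $i$ is played. Then $t>3n^{36}$.

By (10), the estimate of decoy $i$ is a term common to all decoys plus $s\mathbf 1\{i\in S_t\}/\Lambda_t(i)$. Its divergence from $\Phi_t$ is a common term plus $(2qs+s^2)/\Phi_t(i)$, which lies in $[0,3s^2/q]$. Since divergences are at least $1$ and $s/q=n^{15}$, the bonuses $\check U_t-\check\mu_t$ of two decoys differ by at most $3a\sqrt{\ell_t/t}\,s^2/q\le s$. Comparing decoy $i$ with decoy $j$ gives

$$
\frac{\mathbf 1\{i\in S_t\}}{\Lambda_t(i)}\ge\frac1{\Lambda_t(j)}-1>\frac{n^{15}}2 .
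$$

So $i\in S_t$ and $\Lambda_t(i)<2n^{-15}$. Each play of decoy $i$ raises $\Lambda_t(i)$ by at least $s$, so this happens at most $2n^{26}$ times for each $i\in S_\sigma$. Counting the plays of $x^\star$ as well, the number of rounds $t\le\sigma$ with an exposed outcome is at most

$$
2n^4\cdot2n^{26}+n^{18}+1<n^{31}.
$$

Because $\Lambda_t(j)$ increases with $t$, an outcome exposed in round $\sigma$ has been exposed in every round since it was observed. By the spacing in item 2, at most one outcome is exposed in round $\sigma$. If there is one, item 1 gives it $\Lambda_\sigma(j)\ge\sigma q\ge3/N$. Consequently

$$
\sum_{j\in S_\sigma}\frac1{\Lambda_\sigma(j)}\le\frac N3+2n^4\cdot n^{15}=\Big(\frac13+o(1)\Big)N.\tag{11}
$$

**Step 3: the best arm is not chosen in round $\sigma$.** By (10) and (11), for every decoy $i$,

$$
\check\mu_\sigma(x^\star)-\check\mu_\sigma(i)\le-\rho_\sigma\gamma+\Big(\frac13+o(1)\Big)Nr=-\Big(\frac13-o(1)\Big)\gamma .
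$$

The arm $x^\star$ has already been played $n^{18}$ times, so every rare $j$ has

$$
\Phi_\sigma(j)\ge q+rn^{18}/\sigma\ge2\sqrt{qrn^{18}/\sigma}.
$$

By (9), the bonus of $x^\star$ exceeds that of a decoy by at most

$$
a\sqrt{\ell_\sigma/\sigma}\,\big(d_2(p_{x^\star}\|\Phi_\sigma)-1\big)\le a\sqrt{\ell_\sigma}\,\big(6\gamma^2+\gamma\sqrt{2/n}\big)=o(\gamma).
$$

Hence $\check U_\sigma(x^\star)<\check U_\sigma(i)$. This contradicts Step 1 and proves the claim.

Every arm other than $x^\star$ has gap at least $\gamma-s$. On $G$ we conclude that

$$
\mathrm{Regret}(T)\ge(T-n^{18})(\gamma-s)\ge n^{21}/2 .
$$

On the other hand, $L=O(\log n)$, $\sqrt T=n^{20}$ and $K=n^{20}+2$, so the right side of (1) is $O(n^{20}\log n)$. ∎
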